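# The Space–Sample Trade-off of Boosting by Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A booster in the filtering framework reads a stream of examples and is meant to remember little of it. We determine how many examples it needs when it may keep only $M$ bits. Suppose that there are $N$ weak hypotheses, that at most $s$ of them are positive on any one example, and that every distribution admits one with Gini pseudo gain at least $\Delta$. We give a smooth boosting algorithm that reaches error $\varepsilon$ from
$$\tilde O\!\left(\frac1{\varepsilon\Delta}\left(1+\frac{\min\{N,\,s/\Delta\}}{M}\right)\right)$$
examples, for every $M$ above a threshold $\tilde O(1/\Delta)$. When $\min\{N,s/\Delta\}$ exceeds $1/\Delta$ by a polylogarithmic factor, we prove that both the number of examples and the threshold are optimal up to polylogarithmic factors, among all learning algorithms. In particular, we obtain the trade-off for learning sparse disjunctions.

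## 1 Introduction

Large learning tasks often have too many examples to store, and also too many candidate features to keep a counter for each. Text data with words or phrases as features are a typical case. A learner for such a task has to pay for its lack of memory by reading more data, and we would like to know the price.

Boosting by filtering [18, 9] was designed for this situation. The booster draws examples one at a time and simulates its distributions by rejection sampling. This is efficient when the distributions are smooth [8, 19]. Given weak hypotheses of error $1/2-\gamma/2$, a smooth booster needs only $O(\log(1/\varepsilon)/\gamma^2)$ iterations [2]. Sampling-based boosting has been used to save memory both in theory [11] and in practice [1].

Hatano [12] proposed measuring weak hypotheses by their *pseudo gain* $\Delta$, a criterion based on the Gini index. It is at least $\gamma^2$, and it can be of order $\gamma$ when the errors are one-sided. His algorithm GiniBoost draws $\tilde O(1/(\varepsilon^2\Delta^2))$ examples and stores $\tilde O(1/\Delta)$ of them at a time.

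However, a stored example may take as many bits as there are weak hypotheses. If only $M\ll N$ bits are available, the direct remedy is to examine the $N$ hypotheses in groups of about $M$. One such search takes $\tilde O(N/(M\Delta))$ filtered examples, and it is repeated in each of at least $1/\Delta$ iterations. Winnow [14] avoids the repetition, but it keeps a weight for every feature. Peng and Rubinstein [16] showed how to compete with $N$ experts in sublinear space. Against an adaptive opponent, such as a booster, their method needs space at least $\sqrt N$, and they proved this necessary in their model. Moreover, a regret bound of that kind gives guarantees in terms of $\gamma^2$ rather than $\Delta$.

On the negative side, space–sample lower bounds are known for detecting a biased coordinate or a correlation [20, 7], for sparse regression [21], and for several classification problems [6]. To our knowledge, no matching upper and lower bounds were known for boosting.

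In this paper, we give such bounds. Our algorithm, *FreezeBoost*, performs all its iterations for the cost of polylogarithmically many searches. It works with essentially the least memory that can hold a final hypothesis. Our lower bound shows that no algorithm does better, whatever its running time or the form of its output. For example, learning a disjunction of $k$ out of $N$ variables takes $\tilde\Theta((k/\varepsilon)(1+N/M))$ examples, where an analysis through $\gamma$ would give $k^2$ in place of $k$.

The algorithm rests on two ideas. First, a booster can regenerate its past distributions from its own list of hypotheses. This lets us sample from exponential weights without storing them. Second, we freeze an instance once its prediction is confident. The denominators in the pseudo gain then essentially only decrease, so they can be held fixed for long periods.

## 2 Preliminaries

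### 2.1 Learning Model

Let $\mathcal X$ be a countable instance space, $f:\mathcal X\to\{-1,+1\}$ an unknown target, and $D$ an unknown distribution. Each call of the oracle $\mathrm{EX}(f,D)$ returns an independent example $(x,f(x))$ with $x\sim D$. We write $\mathrm{err}_D(h)=\Pr_D\{h(x)\ne f(x)\}$.

The learner has read-only access to the current example and to a set $\mathcal W=\{h_1,\dots,h_N\}$ of $\{-1,+1\}$-valued hypotheses. It *uses $M$ bits* ($M\ge1$) if its state between examples has at most $M$ bits and its last state determines the final hypothesis. Our upper bound also counts all temporary work space. Our lower bound allows arbitrary computation, a free clock and a free random string.

We call $D$ *$s$-sparse* if each $x$ in its support has $h_j(x)=+1$ for at most $s$ indices $j$, as in the infinite attribute model [3]. The case $s=N$ is no restriction. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(N/(\varepsilon\Delta\delta))$, where $\varepsilon,\delta\le1/2$ are the error and the failure probability.

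### 2.2 Boosting Approach

A distribution $P$ is *$\lambda$-smooth* with respect to $D$ if $P(x)\le\lambda D(x)$ for all $x$. The *cells* of $h$ are the sets $\{h=+1\}$ and $\{h=-1\}$.

**Definition 1 ([12])** The *pseudo gain* of $h$ under $P$ is
$$\Delta_P(h)=\sum_{A\text{ a cell of }h}\frac{(\mathbf E_P[f1_A])^2}{P(A)}.$$

Throughout, $0/0=0$. By the Cauchy–Schwarz inequality, a hypothesis of error $1/2-\gamma/2$ has pseudo gain at least $\gamma^2$.

### 2.3 Our Assumption and Technical Goal

We say that $(f,D)$ *has gain $\Delta$* if every distribution $P$ on the support of $D$ admits $h\in\mathcal W$ with $\Delta_P(h)\ge\Delta$. Our goal is to find how many examples an $M$-bit learner needs for all $s$-sparse pairs of gain $\Delta$. Put
$$N_*=\min\{N,\,s/\Delta\}.$$

The following proposition supplies our examples. A related analysis of InfoBoost appears in [13].

**Proposition 1** Let $c(x)$ count how many of $k$ fixed hypotheses in $\mathcal W$ are positive at $x$, and let $0<g\le r\le k$. Suppose that, on the support of $D$, positive instances have $c\ge r$ and negative instances have $c\le r-g$. Then $(f,D)$ has gain $g^2/(4rk)$.

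*Proof.* Fix $P$ and put $\mu=\mathbf Ef$. We may assume $|\mu|<1$. With $x_j=1_{\{h_j=+1\}}$,
$$\Delta_P(h_j)=\mu^2+\mathrm{Cov}(f,x_j)^2/\mathrm{Var}(x_j).$$
Let $\lambda$ be the largest value of the last term among the $k$ hypotheses. Put $a=\mathbf E[c\mid f=1]-\mathbf E[c\mid f=-1]\ge g$. Then $\sum_j\mathrm{Var}(x_j)\le\mathbf Ec\le r-g+a\le ra/g$, so
$$(1-\mu^2)a/2=\mathrm{Cov}(f,c)\le\sqrt{\lambda k\,ra/g}.$$
Hence $\lambda\ge(1-\mu^2)^2\Delta_0$, where $\Delta_0=g^2/(4rk)\le1/4$. Finally, $\mu^2+(1-\mu^2)^2\Delta_0\ge\Delta_0$. □

Sections 3 and 4 use the parameters
$$\Lambda=\Big\lceil C_0\ln\frac{N}{\varepsilon\Delta\delta}\Big\rceil,\qquad B=16\Lambda^4,\qquad b=64\Lambda B^2,\qquad T=B^K,$$
where $K$ is the least integer with $T\ge2\cdot10^9\Lambda^4/\Delta$. Thus $T=\tilde O(1/\Delta)$. We take the absolute constant $C_0$ large. In particular, $\Lambda\ge10$, $K\le\Lambda$, $4N+1\le e^\Lambda$ and $2^{-\Lambda}\le\Delta/1600$.

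## 3 Choosing Hypotheses in Small Space

In this section, we construct the procedure that chooses weak hypotheses, in an abstract setting.

There are a set $I$ of $4N$ *experts* and a set of *actions*. In round $t$, the earlier outputs determine a gain function $u_t$ on experts and actions, with $|u_t(i)|\le1$ for $i\in I$. The procedure outputs an action. Fresh randomness then produces a *feedback* $\xi_t(a)$, which estimates $u_t(a)$, for every action $a$. There is a null action, whose gain and feedback are zero.

The procedure may also *scan* the experts. A scan presents, for one expert $i$ after another, an action that imitates $i$ and an estimate of the past gain of $i$. Scanning for a horizon of $L$ rounds will cost a number of examples roughly proportional to $L$.

### 3.1 Derivation

Over $L$ rounds, Hedge [10] gives each expert the weight $e^{\eta U}$, where $U$ is its total gain and $\eta=L^{-1/2}$. One scan can draw a pool of experts from these weights. Later rounds can use the pool by rejection sampling, as long as no weight has grown much. Rejection sampling from outdated weights is also used in [4]. But a weight may double in about $\sqrt L$ rounds, and $\sqrt L$ scans are too many.

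We therefore add one more expert, the *helper*, which is a copy of the same procedure with horizon $L/B$. Short-horizon copies serve as baselines in [17, 16] as well. Here their role is to keep the pool valid. The helper has regret $O(\Lambda\sqrt{L/B})$, so during its lifetime no log-weight grows by more than $O(\Lambda/\sqrt B)$ *relative to that of the helper*. Relative weights may fall quickly, and then we scan again. This happens rarely, since their sum grows slowly and is always at least 1.

### 3.2 Our Algorithm

The procedure is given in Figure 1. We call an execution of PoolSelect$(k)$ a *run of level $k$*. All levels share the same $u_t$ and $\xi_t$.

```
PoolSelect(k)
If k = 0, output the null action for one round.
Otherwise put η ← B^(-k/2) and z(0) ← 0. Repeat the following segment
until B^k rounds are completed or the caller discards the run.
 1. Scan, obtaining an action a(i) and a score z(i) for each i in I.
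    Draw a pool of 6ΛB^(k-1) independent indices from I ∪ {0}, with
    probabilities proportional to exp(z(i)). Store only their data.
 2. Start a new PoolSelect(k-1) as the helper, discarding the old one.
 3. Do the following for B^(k-1) rounds.
    a) Let d(i) be the increase of z(i) - z(0) since the scan.
       Examine up to 6Λ unused pool entries, accepting an entry i with
       probability min{1, exp(d(i))/2}. Stop at the first acceptance.
       If there is none, end the segment early, without using the round.
    b) Let a(0) be the helper's output for this round.
       Output a(i), where i is the accepted index.
    c) z(j) ← z(j) + η ξ_t(a(j)) for j = 0 and for each stored j.
```
**Fig. 1.** PoolSelect

For the analysis, we regard $a(i)$ and $z(i)$ as maintained for every $i$, and each pool entry as drawn when it is examined. This does not change the law of the outputs, because unexamined entries influence nothing. Before the first scan of a run, all its scores are zero.

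For a given run, let $U(i)$, $U(0)$ and $G$ be the total gains, over its completed rounds, of expert $i$, of the helpers' outputs, and of its own outputs. We will establish the following two conditions in Section 4.

- **(R1)** $|z(i)-\eta U(i)|\le1/B$ for every $i\in I\cup\{0\}$.
- **(R2)** Each current action $a=a(i)$, $i\in I\cup\{0\}$, satisfies $|u_t(a)|\le1$ and $\mathbf E\,e^{\eta(\xi_t(a)-u_t(a))}\le e^{\eta^2}$. The expectation is over the feedback of round $t$.

**Lemma 1** Run PoolSelect$(K)$. Except with probability $(\Lambda+18)Te^{-\Lambda}$, the following hold for as long as (R1) and (R2) have held in all runs.

(i) Every run of level $k$ has $U(i)-G\le3\Lambda B^{k/2}$ for all $i\in I$.

(ii) Every run has at most $B(1+2/\Lambda)$ segments.

In particular, there are at most $16BT/B^k$ scans of level $k$, at most $17T$ scans in all, and at most $T$ runs of positive level.

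*Proof.* While (ii) holds, the number of runs of level $k$ is at most $(B(1+2/\Lambda))^{K-k}\le8T/B^k$. This gives the three counts. It also shows that step 3a is executed at most $(\Lambda+17)T$ times, since it succeeds at most $KT$ times and fails at most once per scan.

Fix a run of positive level. Put
$$Z=\sum_{i\in I\cup\{0\}}e^{z(i)},\qquad Y=Ze^{-z(0)}\ge1,$$
and let $Y_0$ be the value of $Y$ just after the latest scan. Suppose that $d(i)\le\ln2$ for all $i$. Then an examined entry is accepted with probability $Y/(2Y_0)$, and the accepted index has law $q(i)=e^{z(i)}/Z$. If also $Y\ge Y_0/e$, step 3a fails with probability at most $(1-1/(2e))^{6\Lambda}\le e^{-\Lambda}$. We call a failure under these conditions a bad event.

Next, condition on the past, on the success of step 3a, and on the helper's output. The accepted index still has law $q$, and it is independent of the feedback. Put $\bar u=\sum_iq(i)u_t(a(i))$, and mark values after the round with a prime. By (R2) and Hoeffding's lemma,
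$$\mathbf E[Z'/Z]\le e^{\eta^2}\sum_iq(i)e^{\eta u_t(a(i))}\le e^{\eta\bar u+3\eta^2/2},\qquad \mathbf E\,e^{-\eta(G'-G)}\le e^{-\eta\bar u+\eta^2/2}.$$
By (R1), a scan multiplies $Z$ by at most $e^{2/B}$. So, if the run has made $t$ rounds and $j$ scans, the quantity
$$Z\exp(-\eta G-2\eta^2t-2j/B)\tag{1}$$
is a supermartingale. Here we stop it as soon as (R1), (R2) or the bound $d\le\ln2$ fails, and we do not apply a scan that violates (R1). Its initial value is at most $e^\Lambda$. By Ville's maximal inequality, it ever exceeds $e^{2\Lambda}$ with probability at most $e^{-\Lambda}$. We call this a bad event too.

Exclude the bad events for the first $(\Lambda+17)T$ executions of step 3a and the first $T$ runs of positive level. We prove (i) and (ii) by induction on time. Claim (i) is trivial at level 0. At level $k\ge1$, claim (i) for the helper and (R1) give
$$d(i)\le\eta\cdot3\Lambda B^{(k-1)/2}+4/B\le1/\Lambda.\tag{2}$$
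So (1) has not been stopped. Since $\eta^2t\le1$ and $j\le2B$,
$$\eta U(i)-1/B\le\ln Z\le2\Lambda+\eta G+6,$$
which proves (i).

For (ii), note that $\ln Y$ starts at a value at most $\Lambda$ and is never negative. The scans raise it by at most 4 in total. By (2), a full segment raises it by at most $1/\Lambda$. A segment that ends early lowers it by more than 1. When a new segment begins, at most $B-1$ full segments have passed. Hence at most $\Lambda+4+B/\Lambda\le2B/\Lambda$ segments have ended early, and (ii) follows. □

## 4 Boosting by Filtering

In this section, we first reach error $0.46$ under any distribution $P$ on the support of $D$, given examples from $P$. Then we reduce the error to $\varepsilon$ by filtering.

The first step is shown in Figure 2. An instance $x$ is *live* while $|H(x)|<1/2$. Once this fails, $H(x)$ never changes again. A similar freezing is used in martingale boosting [15]. We store only the list of chosen actions. From it, the present and all past values of $H(x)$ can be computed without the label.

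```
FreezeBoost(P)
 1. H ← 0;  α ← 1/(1300 Λ² √T).
 2. For each of Λ epochs, run a new PoolSelect(K) for T rounds.
    After round t, with output g_t, put
        H(x) ← H(x) + α g_t(x)   for all live x.
 3. Output sign(H).
```
**Fig. 2.** FreezeBoost

Using $H$ at the start of round $t$, define $w_t(x)=(1-f(x)H(x))/2$ if $x$ is live, and $w_t(x)=0$ otherwise. Live instances have weight in $[1/4,3/4]$. Let $S$ be the live set at the start of the current epoch, and put $p(A)=P(A\cap S)$.

The experts are the $4N$ pairs $(A,\sigma)$ of a cell and a sign. An action is a function $g=\sigma c1_A$ with $c\ge0$, where $A$ is a cell, $\emptyset$ or $\mathcal X$. The gains are
$$u_t(A,\sigma)=\frac{\sigma\,\mathbf E_P[w_tf1_A]}{\sqrt{p(A)}},\qquad u_t(g)=\mathbf E_P[w_tfg].$$
Since $|\mathbf E_P[w_tf1_A]|\le p(A)$, the gains of experts lie in $[-1,1]$. The feedback $\xi_t(g)$ is the average of $w_tfg$ over $b$ fresh examples, shared by all actions.

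A scan is implemented as in Figure 3, with a group size $m\ge1$ to be fixed later.

```
Scan at level k        (n = bB^k,  τ = √(Λ/n) = η/(8B))
Put j0 ← 0. While j0 < N, process one group as follows.
 1. Draw n examples. Keep the m smallest indices j > j0 such that h_j is
    positive on one of them. Let j1 be the largest kept index, or N if
    fewer than m were found.
 2. Draw n new examples. For each cell A of a kept hypothesis or of the
    constant -1, let p^ be the frequency of A ∩ S. Choose c with
    √p^ + 2τ ≤ 1/c ≤ √p^ + 3τ. The action of (A,σ) is g = σ c 1_A.
 3. For each completed round t of this run, average w_t f g over b new
    examples. The score of (A,σ) is η times the sum of these averages.
 4. Each h_j with j0 < j ≤ j1 that was not kept takes the actions and
    scores of the constant -1. Put j0 ← j1.
```
**Fig. 3.** Scan

**Lemma 2** Except with probability $O(\Lambda N^2T)e^{-\Lambda}$, the following hold throughout an epoch: (R1), (R2), the conclusions of Lemma 1, and $\mathbf E_P[1_Sg^2]\le1$ for every action $g$ produced. Moreover, the epoch draws $\tilde O(T(1+N_*/m))$ examples from $P$.

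*Proof.* Fix a scan. Each estimate below fails with probability $O(e^{-\Lambda})$.

*Normalization.* By Lemma 6(i) in the Appendix, step 2 gives $|\sqrt{\hat p}-\sqrt{p(A)}|\le\tau$. Hence
$$\sqrt{p(A)}+\tau\le1/c\le\sqrt{p(A)}+4\tau.$$
So $|g|\le1/\tau$ and $\mathbf E_P[1_Sg^2]\le1$. Also, in every round of the epoch,
$$|u_t(g)-u_t(A,\sigma)|\le c\sqrt{p(A)}\,\big(1/c-\sqrt{p(A)}\big)\le4\tau.$$
Actions from lower levels satisfy the same bounds on $|g|$ and $\mathbf E_P[1_Sg^2]$, since their $\tau$ is larger. As $\eta/b\le\tau$, Lemma 6(ii) gives (R2).

*Hypotheses that are not kept.* A hypothesis with $P(h=+1)>\tau^2$ is negative on all examples of step 1 with probability at most $e^{-\Lambda}$. So step 4 changes a cell by adding or removing a set of probability at most $\tau^2$. Let $A_1\subseteq A_2$ differ by such a set $A'$. Then
$$|u_t(A_2,\sigma)-u_t(A_1,\sigma)|\le\frac{p(A')}{\sqrt{p(A_2)}}+\Big(\sqrt{p(A_2)}-\sqrt{p(A_1)}\Big)\le2\tau.$$
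Thus every expert satisfies $|u_t(a(i))-u_t(i)|\le6\tau$.

*Scores.* Until the next scan, $z(i)-\eta\sum_tu_t(a(i))$ is $\eta/b$ times a martingale with at most $n$ terms. These terms come first from step 3 and then from the feedback. The same is true of $z(0)-\eta U(0)$ over the whole run. By Lemma 6(ii), these martingales stay within $2\sqrt{\Lambda n}$. Therefore
$$|z(i)-\eta U(i)|\le6\tau\eta B^k+2(\eta/b)\sqrt{\Lambda n}=8\sqrt{\Lambda/b}=1/B,$$
which is (R1).

*Number of groups.* There are at most $1+N/m$ groups. For a second bound, give index $j$ the mass $P(h_j=+1)$. The total mass is at most $s$. Let $(j_0,j^*]$ be the longest interval of mass at most $m/(2n)$. By Markov's inequality, with probability at least $1/2$ step 1 sees fewer than $m$ of its indices. In that case the group is the last one or has mass more than $m/(2n)$. This can happen at most $1+2sn/m$ times. By a Chernoff bound, there are $O(\Lambda+sn/m)$ groups. Since $n\le bT=\tilde O(1/\Delta)$, the number of groups is at most some $\Gamma=\tilde O(1+N_*/m)$.

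Each scan involves $O(N^2)$ estimates. Exclude their failures for the first $17T$ scans and the first $T$ runs of positive level, together with the exceptional event of Lemma 1. Then (R1) and (R2) hold until these counts are exceeded, and by Lemma 1 they are never exceeded. The number of examples is at most
$$bT+\sum_{k=1}^K\frac{16BT}{B^k}\cdot3bB^k\,\Gamma=\tilde O(T\Gamma).\qquad\square$$

Next we prove the accuracy of FreezeBoost. The difficulty is that $p(A)$ is measured at the start of an epoch, so it may far exceed the weight that $A$ has during the epoch. We overcome this by applying the assumption only once, to a geometric mixture of all epochs.

**Lemma 3** Suppose that the conclusions of Lemma 2 hold in every epoch, and that every distribution 600-smooth with respect to $P$ admits a hypothesis of pseudo gain at least $\Delta$. Then $\mathrm{err}_P(\mathrm{sign}(H))\le0.46$.

*Proof.* Let $\Phi=\mathbf E_P(1-fH)^2$, which is initially 1. Round $t$ increases $\Phi$ by at most $-4\alpha u_t(g_t)+\alpha^2$. So an epoch of total gain $G$ increases it by at most $-4\alpha G+\alpha^2T$.

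The experts come in pairs with opposite gains, so Lemma 1(i) gives $G\ge-3\Lambda\sqrt T$. Hence an epoch increases $\Phi$ by at most $1/(100\Lambda)$, and $\Phi\le1.01$ at the end of every epoch. Since $\Phi\ge0$, we also get
$$G\le\frac{1.01+\alpha^2T}{4\alpha}\le330\Lambda^2\sqrt T.$$
Let $\bar w_j$ be the average of $w_t$ over epoch $j$, let $S_j$ be the live set at its start, and let $S_{\Lambda+1}$ be the final live set. By Lemma 1(i) again, every cell $A$ satisfies
$$|\mathbf E_P[\bar w_jf1_A]|\le\kappa\sqrt{P(A\cap S_j)},\qquad\kappa=333\Lambda^2/\sqrt T.\tag{3}$$
Since freezing is permanent,
$$\bar w_j\ge\tfrac14\,1_{S_{j+1}}.\tag{4}$$

We claim that $P(S_{\Lambda+1})\le0.01$. Suppose not. Put $\omega_j=2^{j-\Lambda-1}$ and $w=\sum_{j=1}^\Lambda\omega_j\bar w_j$. Then $w\le3/4$, and (4) gives $\mathbf E_Pw>1/800$. So the distribution $wP/\mathbf E_Pw$ is 600-smooth with respect to $P$, and some cell $A$ contributes at least $\Delta/2$ to a pseudo gain under it. With $v=\mathbf E_P[wf1_A]$ and $q=\mathbf E_P[w1_A]>0$, this implies
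$$v^2\ge q\Delta/1600.\tag{5}$$
As $|v|\le q$, we have $q\ge\Delta/1600\ge\omega_1$. By (3), Jensen's inequality, (4) and $\omega_j=2\omega_{j-1}$,
$$v^2\le\kappa^2\sum_j\omega_jP(A\cap S_j)\le\kappa^2(\omega_1+8q)\le9\kappa^2q.$$
Together with (5), this gives $T\le14400\cdot333^2\Lambda^4/\Delta$, contrary to the choice of $T$. The claim follows.

A misclassified instance that is not live has $(1-fH)^2\ge9/4$. So the error is at most $0.01+(4/9)\cdot1.01<0.46$. □

Finally we combine copies of FreezeBoost by Freund's boost-by-majority weights [9].

**Theorem 2** There is $M_0=\tilde O(1/\Delta)$ such that, for every $M\ge M_0$, some polynomial-time algorithm using $M$ bits has the following property. For every $s$-sparse pair $(f,D)$ of gain $\Delta$, with probability at least $1-\delta$,

(i) it outputs a hypothesis of error at most $\varepsilon$, built from $\tilde O(1/\Delta)$ weak hypotheses, and

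(ii) the number of calls of $\mathrm{EX}(f,D)$ is
$$\tilde O\!\left(\frac1{\varepsilon\Delta}\Big(1+\frac{N_*}M\Big)\right).$$

The assumption on the gain is needed only for distributions that are $O(\varepsilon^{-1}\log(1/\varepsilon))$-smooth with respect to $D$.

*Proof.* Put $Q=\lceil313\ln(2/\varepsilon)\rceil$, $\varepsilon'=\varepsilon/(2Q)$, and
$$\psi_j(a)=\Pr\{a+\mathrm{Bin}(Q-j,0.46)\ge Q/2\}.$$
We construct classifiers $F_1,\dots,F_Q$ and output their majority. Let $a_j(x)$ be the number of mistakes of $F_1,\dots,F_j$ on $x$, and let
$$v_j(x)=\psi_j(a_{j-1}(x)+1)-\psi_j(a_{j-1}(x))\in[0,1].$$

In stage $j$, we estimate $\mathbf E_Dv_j$ from $O(\Lambda/\varepsilon')$ examples. If the estimate is below $3\varepsilon'/4$, we let $F_j$ be constant. Otherwise we accept each example with probability $v_j(x)$ and let $F_j$ be the output of FreezeBoost on the accepted examples. Except with probability $e^{-\Lambda}$, we have $\mathbf E_Dv_j\le\varepsilon'$ in the first case and $\mathbf E_Dv_j\ge\varepsilon'/2$ in the second. In the second case the filtered distribution is $(2/\varepsilon')$-smooth, and Lemma 3 applies. So in both cases
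$$\mathbf E_D[\psi_j(a_j)-\psi_{j-1}(a_{j-1})]=\mathbf E_D[v_j(1_{\{F_j\ne f\}}-0.46)]\le\varepsilon'.$$
By Hoeffding's inequality, $\psi_0(0)\le\varepsilon/2$. The error of the majority is at most $\mathbf E_D\psi_Q(a_Q)\le\varepsilon$.

We now count the space. We store $Q\Lambda T$ actions, $O(T)$ pool entries, and $O(m)$ indices and counters for the current group. No example is stored. If the coefficients $c$ are chosen as $O(\Lambda)$-bit dyadic numbers, each item takes $O(\Lambda)$ bits. A pool is drawn during its scan: we keep the running sum of the $e^{z(i)}$, starting with $i=0$, and overwrite each slot independently with probability $e^{z(i)}$ divided by that sum. There are $e^{O(\Lambda)}$ coin flips in all, so floating-point arithmetic with $O(\Lambda)$ bits changes the law of the execution by at most $\delta/2$. Thus we can take $M_0=O(Q\Lambda^2T)$ and $m=\min\{N,\Theta(M/\Lambda)\}$.

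There are at most $Q\Lambda$ epochs, and each accepted example takes at most $2/\varepsilon'$ calls in expectation. Lemma 2 and a Chernoff bound give (ii). The remaining failure probabilities sum to $O(Q\Lambda^2N^2T)e^{-\Lambda}\le\delta/2$. □

**Remark.** The algorithm need not know $\Delta$. Lemma 2 does not use the assumption on the gain. So we can try $\Delta=1,1/2,1/4,\dots$ with target error $\varepsilon/2$, and test each output on $\tilde O(1/\varepsilon)$ examples.

## 5 Limits on Sampling

In this section, we show that Theorem 2 is optimal. Let $N\ge3$ and $\ell=\ln N$. We assume
$$\varepsilon\le1/16,\qquad\Delta\le1/32,\qquad N_*\ge C\ell^3/\Delta.\tag{6}$$
Below, $C_1$ is a large absolute constant, and $C$ is an absolute constant that is large compared with $C_1$.

Let $\mathcal X=\{0,1\}^N$ and $h_j(x)=2x_j-1$. Take $\rho=1$ and $p=16\Delta$, and put $\theta^2=p\rho^2=16\Delta$. We keep $\rho$ as a parameter for a later remark. Only the first $N'=\lfloor\min\{N,s/(2p)\}\rfloor\ge N_*/64$ coordinates are used, and the others are zero. Put
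$$k=C_1\ell/\theta^2,\qquad\pi=k/N'\le4C_1/(C\ell^2).$$
Choose $V\in\{0,1\}^{N'}$ with independent coordinates of mean $\pi$. We also view $V$ as a set.

An *informative* example has a uniform label $y$ and, given $y$, independent coordinates. The mean of $x_j$ is $p$ if $y=+1$, and $p(1-\rho V_j)$ if $y=-1$. In the *ideal stream*, each example is informative with probability $16\varepsilon$, and otherwise it is $(\mathbf 0,-1)$.

An informative example is *typical* if it has at most $s$ ones and $\sum_{j\in V}x_j$ is within $p\rho|V|/4$ of its mean given $y$. The *real stream* replaces the atypical examples by $(\mathbf 0,-1)$.

With probability at least $0.99$, we have $k/2\le|V|\le2k$. For such $V$, Chernoff bounds show that an informative example is atypical with probability at most
$$2e^{-\theta^2|V|/48}+e^{-pN'/3}\le1/(100N^2).\tag{7}$$
For such $V$ the real stream is $s$-sparse and its labels are a function of $x$. It has gain $\Delta$, by Proposition 1 with $r=p(1-\rho/4)|V|$ and $g=p\rho|V|/2$. For $\rho=1$, the label is the disjunction of the variables in $V$.

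Fix a deterministic learner with $M$ bits that reads $n$ examples of the ideal stream. Given $j$ and the other coordinates $V_{-j}$, consider the total variation distance between the laws of its last state under $V_j=0$ and under $V_j=1$. Let $\beta$ be the average of this distance over $j\le N'$ and $V_{-j}$. First we show that $\beta$ is small. Dividing the information in a state among the coordinates is a method of [20, 21, 5, 7].

**Lemma 4** $\beta^2=O\big(\min\{\varepsilon\Delta n,\ (1+\ell\varepsilon\Delta n)M/N'\}\big)$.

*Proof.* Condition on which examples are informative and on all labels. These are independent of $V$. Put $a=\lceil\ell\rceil+4$ and $L=\max\{1,\lfloor1/(2\theta^2a)\rfloor\}$. Cut the informative examples into blocks of $L$, the last possibly shorter. Let $\Pi_i$ be the state after block $i$. These states determine the last state.

Fix $j$ and $V_{-j}$, and take expectations under $V_j=0$. For one block, the likelihood ratio of $V_j=1$ to $V_j=0$ is
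$$\lambda=\prod\Big(1+\frac{\rho(p-x_j)}{1-p}\Big),$$
where the product is over its negative examples. Put $r_i=\mathbf E[\lambda\mid\Pi_1,\dots,\Pi_i]$ for block $i$. The sequence of states has likelihood ratio $R=\prod_ir_i$, and the $r_i-1$ are martingale differences.

Let $W_j=\sum_i(r_i-1)^2$. If $W_j\le1/4$, then $\ln R\ge\sum_i(r_i-1)-W_j$. So in all cases
$$(1-R)_+\le\Big|\sum_i(r_i-1)\Big|+2\sqrt{W_j}.$$
The total variation distance $\mathbf E(1-R)_+$ is therefore at most $3\sqrt{\mathbf EW_j}$. By Jensen's inequality, it suffices to bound the average of $\mathbf EW_j$.

Each factor of $\lambda$ has mean 1 and variance at most $2\theta^2$. Since $2\theta^2L\le1$, a block of length $L'$ has $\mathbf E(r_i-1)^2\le\mathrm{Var}\,\lambda\le4\theta^2L'$. The expected number of informative examples is $16\varepsilon n$, so the first bound follows.

For the second bound we truncate $\lambda$ at $e^2$. If $L=1$, then $\lambda\le2$. Otherwise, the inequality $\mathbf Ee^{t(p-x_j)}\le e^{pt^2/2}$ for $t\ge0$ gives $\mathbf E\lambda^a\le e^{2L\theta^2a^2}\le e^a$. In both cases,
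$$\mathbf E(\lambda-e^2)_+^2\le e^{4-a}\le1/N'.$$
Let $X_{ij}$ be the vector of the $j$th coordinates in block $i$. Applying Pinsker's inequality to the bounded function $\min\{\lambda,e^2\}$ of $X_{ij}$, we get
$$\mathbf E(r_i-1)^2\le e^4\,I(X_{ij};\Pi_i\mid\Pi_1,\dots,\Pi_{i-1})+2/N',$$
where $I$ denotes mutual information. For fixed $V$ and $i$, the vectors $X_{ij}$ are independent of each other and of the earlier states. So these informations sum, over $j$, to at most the entropy of $\Pi_i$, which is at most $M$. Each block thus contributes $O(M)$ to $\sum_{j\notin V}\mathbf EW_j$.

The expected number of blocks is at most $1+16\varepsilon n/L=O(1+\ell\varepsilon\Delta n)$. Averaging over $V$ and using $\Pr\{V_j=0\}\ge1/2$ completes the proof. □

Next we show that accurate prediction forces $\beta$ to be large, even if the output does not name any coordinate. For $\phi:\mathcal X\to\{-1,+1\}$, let $\mathrm{cor}(\phi,V)=\mathbf E[y\phi(x)]$ on an informative example.

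**Lemma 5** If the output $\phi$ satisfies $\mathbf E\,\mathrm{cor}(\phi,V)\ge1/2$, then $\beta\ge1/(64C_1\ell)$.

*Proof.* Extend $\phi$ multilinearly. For $t\in[0,1)$, let $\mu(t)$ have coordinates $p(1-t\rho V_j)$, and put
$$c_j=\sqrt{p(1-t)/2}\;\partial_j\phi(\mu(t)).$$
Under the product distribution with mean $\mu(t)$, each used coordinate has variance at least $p(1-t)/2$. So Bessel's inequality gives $\sum_jc_j^2\le1$. If $t$ is drawn independently with density $1/(2\sqrt{1-t})$, then
$$\mathrm{cor}(\phi,V)=\frac{\phi(\mu(0))-\phi(\mu(1))}2=\sqrt2\,\theta\;\mathbf E_t\sum_{j\in V}c_j.$$

Put $\tau=1/(8\theta k)$, and call $j$ *heavy* if $|c_j|>\tau$. At most $1/\tau^2$ indices are heavy, so
$$\sum_j\Pr\{j\text{ is heavy}\mid V_j=0\}\le2/\tau^2.$$
By multilinearity, $c_j$ is a function of $t$, $V_{-j}$ and the last state. Hence conditioning on $V_j=1$ instead raises this sum by at most $N'\beta$. The expected number of heavy indices in $V$ is thus at most $2\pi/\tau^2+k\beta$. By the Cauchy–Schwarz inequality,
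$$1/2\le\sqrt2\,\theta\Big(k\tau+\sqrt{2\pi/\tau^2+k\beta}\Big).$$
Since $\sqrt2\,\theta k\tau<1/4$ and $\theta^2k=C_1\ell$, we get $256\pi(C_1\ell)^2+2C_1\ell\beta\ge1/16$. For large $C$, the first term is at most $1/32$. □

**Theorem 3** Assume (6). Suppose that a learner with $M$ bits and $n$ examples reaches error $\varepsilon$ with probability at least $9/10$ on every $s$-sparse pair of gain $\Delta$, for the above $\mathcal W$. Then
$$M=\Omega\!\left(\frac1\Delta\right)\qquad\text{and}\qquad n=\Omega\!\left(\frac{1+N_*/M}{\varepsilon\Delta\,\log^4N}\right).$$
This holds even if the target is known to be a monotone disjunction of $O(\log N/\Delta)$ variables.

*Proof.* Let $k/2\le|V|\le2k$. By (7), a hypothesis with error at most $\varepsilon$ on the real stream has error at most $1/16+0.01$ on informative examples. So we can fix the random string of the learner in such a way that the event
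$$k/2\le|V|\le2k\quad\text{and}\quad\mathrm{cor}(\phi,V)\ge0.85\tag{8}$$
has probability at least $0.89$ on the real stream.

We may assume $16\varepsilon n\le N^2$, since otherwise the bound on $n$ holds. By (7), the event (8) then has probability at least $0.88$ on the ideal stream. So $\mathbf E\,\mathrm{cor}(\phi,V)\ge1/2$ there. Lemmas 4 and 5 give
$$\varepsilon\Delta n=\Omega(\ell^{-2}),\qquad1+\ell\varepsilon\Delta n=\Omega\big(N'/(M\ell^2)\big).$$
Use the second inequality when $N'/M$ exceeds a large multiple of $\ell^2$, and the first otherwise. This proves the bound on $n$.

For the bound on $M$, we use (8) on the real stream, with $n$ arbitrary. There are at most $2^M$ outputs. So for one of them, the set $\mathcal V=\{V:\mathrm{cor}(\phi,V)\ge0.85\}$ has probability at least $2^{-M-1}$. Mix the laws of informative negative instances over $V\in\mathcal V$. The mixture has total variation distance at least $0.85$ from the law of positive instances, so its $\chi^2$-divergence from that law exceeds 2. For independent $V,V'$ conditioned on $\mathcal V$,
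$$e\le1+\chi^2=\mathbf E\Big(1+\frac{\theta^2}{1-p}\Big)^{|V\cap V'|}\le\big(\mathbf E\,e^{|V\cap V'|}\big)^{2\theta^2}\le\big(4^{M+1}e^{2\pi k}\big)^{2\theta^2}.$$
Here we used Jensen's inequality with $2\theta^2\le1$, and then removed the conditioning. Since $4\theta^2\pi k\le1/2$, we obtain $M+1\ge1/(128\Delta)$. □

Proposition 1 shows that a function which is positive when at least $r$ of $k$ given variables are set has gain $1/(4rk)$. Combining this with Theorems 2 and 3 for $s=N$, we get the following result.

**Corollary 4** Such $r$-of-$k$ functions of $N$ variables can be learned under any distribution from $\tilde O((rk/\varepsilon)(1+N/M))$ examples, for every $M$ above a threshold $\tilde O(rk)$. For monotone disjunctions of at most $k$ variables, both bounds are optimal up to polylogarithmic factors when $\varepsilon\le1/16$, $\delta=1/10$ and $C'\log N\le k\le N/(C'\log^2N)$, where $C'$ is a large constant.

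**Remark.** For $s=N$, the proof of Theorem 3 also works with $p=1/2$ and $\rho=\sqrt{32\Delta}$. The vote $|V|^{-1}\sum_{j\in V}h_j+\rho/2$ then has margin $\rho/4$ and total weight at most $3/2$. So, after adding the constant $+1$ to $\mathcal W$, every distribution admits a hypothesis of error at most $1/2-\gamma/2$ with $\gamma=\rho/6$. Hence the trade-off under the classical weak learning assumption is $\tilde\Theta((1+N/M)/(\varepsilon\gamma^2))$, in the corresponding range of parameters.

## 6 Summary and Future Work

We determined the number of examples needed for boosting by filtering with bounded memory, up to polylogarithmic factors, in terms of the pseudo gain and the sparsity of the data. About $1/\Delta$ bits make learning possible, and about $\min\{N,s/\Delta\}$ bits make it sample-optimal. In between, the product of space and sample size stays fixed.

Our constants and logarithmic factors are large, and we make no claim about practical speed. It remains open whether the same trade-off can be attained with a plain weighted vote as the final hypothesis. It is also open whether the factor $r$ in Corollary 4 is necessary when $M\le N$.

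## Appendix

**Lemma 6** Let $\tau=\sqrt{\Lambda/n}$.

(i) If $\hat p$ is the frequency of an event of probability $p$ in $n$ independent trials, then $|\sqrt{\hat p}-\sqrt p|\le\tau$ except with probability $2e^{-\Lambda}$.

(ii) Let $Y_1,\dots,Y_n$ be adapted to a filtration, and let $\mathbf E_i$ denote expectation given the past before $Y_i$. Suppose that $|Y_i|\le1/\tau$ and $\mathbf E_iY_i^2\le1$. Then $\mathbf E_ie^{t(Y_i-\mathbf E_iY_i)}\le e^{t^2}$ for $|t|\le\tau$. Except with probability $2e^{-\Lambda}$, all partial sums of the $Y_i-\mathbf E_iY_i$ have absolute value at most $2\sqrt{\Lambda n}$.

*Proof.* (i) The Chernoff bound for the tail beyond $a$ is $e^{-n\,\mathrm{KL}(a\|p)}$, and $\mathrm{KL}(a\|p)\ge(\sqrt a-\sqrt p)^2$.

(ii) Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbf E_ie^{tY_i}\le e^{t\mathbf E_iY_i+t^2}$. So, for either sign,
$$\exp\Big(\pm\tau\sum_{i\le j}(Y_i-\mathbf E_iY_i)-j\tau^2\Big)$$
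is a supermartingale. By Ville's inequality, it stays below $e^\Lambda$ except with probability $e^{-\Lambda}$. Finally, $(\Lambda+n\tau^2)/\tau=2\sqrt{\Lambda n}$. □
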